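\documentclass[letterpaper, 10 pt, journal, twoside]{IEEEtran}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage{bm}
\usepackage{cite}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newtheorem{Sup}{\bf Assumption}
\newtheorem{theorem}{\bf Theorem}

\newcommand{\bxx}{\mathbf{x}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\balpha}{\bm{\alpha}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\mX}{\mathcal{X}}

\begin{document}

\title{\LARGE \bf
A Short Convergence Proof for Cooperative Online Gaussian Process Mapping via Variance Monotonicity
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
A team of robots can map a scalar field without a central node by fusing local Gaussian process predictions through dynamic average consensus. The main theorem of Ding, Zheng, Zhang and Liu bounds the limiting gap between the fused mean and the centralized product-of-experts mean. Its proof relies on worst-case estimates of the consensus inputs and on an external tracking theorem. This letter gives a short, self-contained proof of a stronger statement: under the same assumptions, the gap tends to zero. The key is that the squared step of a local mean is at most a constant times the simultaneous drop in its variance, and these drops must vanish. No condition on the size of the variance correction is needed. The original bound follows at once, after restoring an absolute value without which it can be negative.
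\end{abstract}

\section{INTRODUCTION}

Cooperative field mapping asks several robots to build one map from measurements that each collects along its own path. Gaussian process regression (GPR) \cite{GPForML} supplies every robot with a mean and a variance at each map point, and the product-of-experts (PoE) rule \cite{deisenroth} merges the means with inverse-variance weights. The result is a ratio of two network averages, so the robots can track it by dynamic average consensus \cite{zhu}.

However, these averages change with every new sample, and it is not obvious how closely the network follows them. Theorem~1 of Ding, Zheng, Zhang and Liu \cite{ding} gives a bound on the limiting error, and states that the error vanishes if the local predictions eventually stop changing. This letter shows that it is easier to prove that the error always vanishes.

\subsection{Related Work}

The proof in \cite{ding} estimates both components of the consensus input by considering a worst-case placement of the samples. It inserts these estimates into the quantitative tracking theorem \cite[Theorem~3.1]{zhu}, and carries the resulting constants through a quotient. A lower bound on the variance correction keeps the denominator positive. The zero-error statement is obtained separately from \cite[Corollary~3.1]{zhu}. We know of no other proof of this theorem.

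Vanishing consensus errors have been obtained for other local models. Ref.~\cite{budde} is the closest in idea: it uses the monotone convergence of the posterior variance to analyze consensus-based PoE fusion for Bayesian linear regression, with a fixed graph and Gaussian noise. Ref.~\cite{yuan} treats nearest-neighbor GPR on time-varying graphs when the samples become dense. Refs.~\cite{rao} and \cite{king} study recursive GPR on fixed basis points with several communication rounds per time step. The present setting has full GPR, one round per step, arbitrary sample positions and arbitrary data satisfying the bounds of \cite{ding}.

The tools used below are classical. The one-sample update is that of \cite{csato}, and the link between the change of a Gaussian mean and the drop in its variance is familiar from knowledge-gradient methods \cite{frazier}. It is also well known that consensus survives vanishing perturbations; see \cite{zhu} and \cite[Lemma~1(b)]{nedic}. We prove the version needed here by the usual positivity argument for matrix products \cite{jadbabaie} and Doeblin's contraction. What this letter adds is the observation that the assumptions of \cite{ding} already force the perturbations to vanish.

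\subsection{Main Contributions}

\begin{itemize}
\item The distributed mean is shown to track the PoE mean with zero limiting error for every positive variance correction (Theorem~\ref{thm:main}). This gives both parts of \cite[Theorem~1]{ding} together (Section~\ref{sec:recover}).
\item The proof consists of one scalar inequality, one contraction and one division. It needs no worst-case sample placement, none of the constants of \cite{ding}, and no cited consensus theorem.
\end{itemize}

\section{Preliminaries And System Modeling}

\subsection{Problem Statement}

The setting is that of \cite{ding}.

\textbf{(Network Model)} The robots form the set $V=\{1,\dots,p\}$. Their links at time $t$ form a directed graph $(V,E(t))$ with nonnegative weighted adjacency matrix $A(t)=[a_{ij,t}]$. Thus, for $i\neq j$, we have $a_{ij,t}>0$ exactly when $(i,j)\in E(t)$.

\textbf{(Observation Model)} At time $t\geq1$, robot $i$ records a noisy value $y_{i,t}$ of the field at a position $\bxx_{i,t}\in\mX$. The regression uses the noise variance $\sigma_e^2>0$. All robots start without data, from a zero-mean prior with a positive semidefinite kernel $\kappa$ satisfying $\kappa(\bxx,\bxx)=\sigma_f^2$, such as the squared exponential kernel. The analysis is deterministic and applies to each realized data stream.

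\subsection{Recursive Gaussian process regression}

Consider one robot, with sample positions $\bX_t$ and observation vector $\bY_t$, and let $K(\cdot,\cdot)$ denote matrices of kernel values. Its posterior mean and variance at $\bxx\in\mX$ are \cite{GPForML}
\begin{equation}\label{eq:gp}
\begin{aligned}
\mu_t(\bxx)&=K(\bxx,\bX_t)\balpha_t,\\
\Sigma_t(\bxx)&=\sigma_f^2+K(\bxx,\bX_t)\bC_tK(\bX_t,\bxx),
\end{aligned}
\end{equation}
where $\bC_t=-[K(\bX_t,\bX_t)+\sigma_e^2\mathbf{I}]^{-1}$ and $\balpha_t=-\bC_t\bY_t$. Being a variance, $\Sigma_t(\bxx)$ is nonnegative. Block inversion gives the recursion of \cite{csato} that is run in \cite{ding}:
\begin{equation}\label{eq:rec}
\begin{aligned}
\balpha_{t+1}&=\begin{bmatrix}\balpha_t\\0\end{bmatrix}+\frac{\nu_t}{d_t}\bs_{t+1},\\
\bC_{t+1}&=\begin{bmatrix}\bC_t&\mathbf{0}\\\mathbf{0}^T&0\end{bmatrix}-\frac{1}{d_t}\bs_{t+1}\bs_{t+1}^T,
\end{aligned}
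\end{equation}
with
\begin{equation*}
\bs_{t+1}=\begin{bmatrix}\bC_tK(\bX_t,\bxx_{t+1})\\1\end{bmatrix},\quad
\begin{aligned}
\nu_t&=y_{t+1}-\mu_t(\bxx_{t+1}),\\
d_t&=\sigma_e^2+\Sigma_t(\bxx_{t+1}).
\end{aligned}
\end{equation*}
We write $\mu_{i,t}^{[L]}$ and $\Sigma_{i,t}^{[L]}$ for these local predictions of robot $i$. We also allow a robot to skip a sample and keep its posterior, so that missions in which sampling stops are covered.

\section{Convergence of Consensus-based Gaussian Process Regression}

\subsection{Distributed posterior update}

Fix a test point $\bxx^*\in\mX$, which is suppressed in the notation, and a variance correction $\sigma_n^2>0$. Robot $i$ forms the reference signal
\begin{equation}\label{eq:ref}
\br_{i,t}=\frac{1}{\Sigma_{i,t}^{[L]}+\sigma_n^2}\begin{bmatrix}\mu_{i,t}^{[L]}\\1\end{bmatrix}
\end{equation}
and feeds its increment $\Delta\br_{i,t}=\br_{i,t}-\br_{i,t-1}$ to the first-order consensus iteration
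\begin{equation}\label{eq:cons}
\bxi_{i,t+1}=\sum_{j=1}^p a_{ij,t}\,\bxi_{j,t}+\Delta\br_{i,t},\quad t\geq1,
\end{equation}
with $\bxi_{i,1}=\br_{i,0}$. This is \cite[Eq.~(6)]{ding}, whose step at $t=0$ changes nothing because the prior is common. With $[1]$ and $[2]$ marking components and $\bar\br_t=\frac1p\sum_i\br_{i,t}$, the distributed mean and the centralized PoE mean are
\begin{equation}\label{eq:means}
\mu_{i,t}^{[D]}=\bxi_{i,t+1}^{[1]}\big/\bxi_{i,t+1}^{[2]},\qquad
\tilde\mu_t=\bar\br_t^{[1]}\big/\bar\br_t^{[2]}.
\end{equation}

\subsection{Zero limiting error for distributed fusion}

The following three assumptions are those of \cite{ding}.

\begin{Sup}\label{Sup:conn}
(Periodical Strong Connectivity). For some integer $B\geq1$, the union of the graphs at any $B$ consecutive times is strongly connected.
\end{Sup}

\begin{Sup}\label{Sup:weights}
(Non-degeneracy and Double Stochasticity). Every $A(t)$ is doubly stochastic with a positive diagonal, and its positive entries are at least a fixed $\varphi>0$.
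\end{Sup}

\begin{Sup}\label{Sup:bound}
(Bounded Observations). For some constants $\bar y$ and $\bar\mu$, we have $|y_{i,t}|\leq\bar y$ and $|\mu_{i,t}^{[L]}(\bxx)|\leq\bar\mu$ for all $i\in V$, $t\geq1$ and $\bxx\in\mX$.
\end{Sup}

\begin{theorem}\label{thm:main}
Let the robots run \eqref{eq:gp}--\eqref{eq:cons} under Assumptions~\ref{Sup:conn}--\ref{Sup:bound}, with any $\sigma_n^2>0$. Then $\mu_{i,t}^{[D]}$ is defined at all times, and
\begin{equation}\label{eq:zero}
\lim_{t\to\infty}\left|\mu_{i,t}^{[D]}(\bxx^*)-\tilde\mu_t(\bxx^*)\right|=0,\quad\forall i\in V,~\bxx^*\in\mX.
\end{equation}
\end{theorem}

\begin{IEEEproof}
The Appendix gives the complete argument.
\end{IEEEproof}

The means themselves need not converge. If $\sigma_e=\sigma_f=1$ and a robot always samples at $\bxx^*$, its mean is
\begin{equation}\label{eq:example}
\mu_t(\bxx)=\kappa(\bxx,\bxx^*)\,\frac{y_1+\dots+y_t}{t+1}.
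\end{equation}
Rapidly lengthening runs of $+1$ and $-1$ make this oscillate forever within Assumption~\ref{Sup:bound}. The proof therefore works with the steps of the mean.

\subsection{Recovery of the original error bounds}\label{sec:recover}

Theorem~1 of \cite{ding} uses the constants
\begin{equation*}
\begin{gathered}
\hat\delta_1=\frac{\bar y\sigma_f^2(\sigma_n^2+\sigma_f^2)+\bar\mu\sigma_f^4}{\sigma_n^2(\sigma_e^2+\sigma_f^2)},\quad
\hat\delta_2=\frac{\sigma_f^4}{\sigma_n^2(\sigma_e^2+\sigma_f^2)},\\
\eta=\frac{4(pB-1)}{\varphi^{0.5p(p+1)B-1}},~~
\alpha=\frac{\eta\hat\delta_1}{1+\eta\hat\delta_2},~~
\beta=\left|\frac{\eta\hat\delta_2}{1-\eta\hat\delta_2}\right|.
\end{gathered}
\end{equation*}
Under Assumptions~\ref{Sup:conn}--\ref{Sup:bound} and the condition $\sigma_n^2\geq\eta\sigma_f^4/(\sigma_e^2+\sigma_f^2)$, its first assertion is
\begin{equation}\label{eq:old}
\lim_{t\to\infty}\left|\mu_{i,t}^{[D]}-\tilde\mu_t\right|\leq\alpha+\beta\,|\tilde\mu|,
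\end{equation}
where the bars around $\tilde\mu$ are ours and are explained below. Its second assertion is that the limit is zero if all $\Delta\br_{i,t}$ are eventually zero.

Both follow from \eqref{eq:zero}. The second is a special case. The first holds because its right side is nonnegative, at whichever time $\tilde\mu$ is evaluated. (If $\eta\hat\delta_2=1$, then $\beta$ is infinite and there is nothing to prove.)

The bound is printed in \cite{ding} as $\alpha+\beta\tilde\mu$. By \eqref{eq:zero}, that version holds exactly when its right side is nonnegative, and in particular whenever $\tilde\mu\geq0$. It cannot hold in general. Take $p=2$, $B=1$, $a_{ij,t}=\varphi=1/2$, $\sigma_e=\sigma_f=1$ and $\sigma_n^2=9$, and let both robots always observe $-1$ at $\bxx^*$. By \eqref{eq:example}, all the hypotheses hold with $\bar y=\bar\mu=1$ and $\eta=16$, yet
\begin{equation*}
\alpha+\beta\tilde\mu_t=\frac{88}{17}-\frac{8t}{t+1}\longrightarrow-\frac{48}{17}<0.
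\end{equation*}
Theorem~\ref{thm:main} thus gives the corrected bound always, and the printed bound in every case in which it is true.

\section{CONCLUSIONS}

With bounded observations and predictions, a local mean can move only when its variance drops, and the total drop is finite. The consensus inputs therefore vanish, and so does the gap between the distributed and centralized maps. Like the theorem of \cite{ding}, this result concerns each fixed test point and the recursion \eqref{eq:rec} without data compression. Removing samples can raise the variance, so the sparse algorithm of \cite{ding} would need a separate analysis.

\section*{APPENDIX: proof of Theorem~\ref{thm:main}}

\textbf{Step 1: The inputs vanish.} Fix a robot, drop its index, and put $c_t=K(\bxx^*,\bX_{t+1})\bs_{t+1}$. Substituting \eqref{eq:rec} into \eqref{eq:gp} at $\bxx^*$ gives
\begin{equation*}
\mu_{t+1}-\mu_t=\frac{\nu_tc_t}{d_t},\qquad
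\Sigma_t-\Sigma_{t+1}=\frac{c_t^2}{d_t}.
\end{equation*}
Here $d_t\geq\sigma_e^2$, and $|\nu_t|\leq\bar y+\bar\mu$ by Assumption~\ref{Sup:bound}. Hence $\Sigma_t$ is nonincreasing and
\begin{equation}\label{eq:key}
(\mu_{t+1}-\mu_t)^2\leq\frac{(\bar y+\bar\mu)^2}{\sigma_e^2}\,(\Sigma_t-\Sigma_{t+1}),
\end{equation}
which also holds when a sample is skipped. Since $\Sigma_t\geq0$, it converges. So $\Sigma_{t+1}-\Sigma_t\to0$, and \eqref{eq:key} gives $\mu_{t+1}-\mu_t\to0$. The signal \eqref{eq:ref} is a uniformly continuous function of $(\mu_t,\Sigma_t)\in[-\bar\mu,\bar\mu]\times[0,\sigma_f^2]$. Therefore $\Delta\br_{i,t}\to\mathbf{0}$ for every $i$.

\textbf{Step 2: The consensus errors vanish.} Let $\bm{\varepsilon}_{i,t}=\bxi_{i,t+1}-\bar\br_t$. Fix $k\in\{1,2\}$ and put $\bz_t=(\bm{\varepsilon}_{i,t}^{[k]})_{i\in V}$. By \eqref{eq:cons} and $A(t)\one=\one$,
\begin{equation}\label{eq:err}
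\bz_t=A(t)\bz_{t-1}+\bu_t,\qquad\bz_0=\mathbf{0},
\end{equation}
where $\bu_t$ is the vector $(\Delta\br_{i,t}^{[k]})_{i\in V}$ with its average subtracted from each entry. Step~1 gives $\bu_t\to\mathbf{0}$. Since $\one^T\bu_t=0$ and $\one^TA(t)=\one^T$, we also have $\one^T\bz_t=0$ for all $t$.

Let $L=pB$. We claim that every entry of $P=A(t+L)\cdots A(t+1)$ is at least $\varphi^L$. Start from a coordinate vector and apply $A(t+1),A(t+2),\dots$ in turn. The support never loses an index, because the diagonals are positive. Until it equals $V$, it gains an index within every $B$ steps, because Assumption~\ref{Sup:conn} supplies a weight $a_{ij,s}>0$ with $j$ inside the support and $i$ outside. Thus all entries of $P$ are positive. Each is a sum of products of $L$ weights, so each is at least $\varphi^L$.

The matrix $P-\varphi^L\one\one^T$ is therefore nonnegative, with row sums $\lambda=1-p\varphi^L<1$, and it agrees with $P$ on $\bz_t$. Stochastic matrices do not increase the maximum norm, so $L$ steps of \eqref{eq:err} give
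\begin{equation*}
\|\bz_{t+L}\|_\infty\leq\lambda\|\bz_t\|_\infty+\sum_{s=t+1}^{t+L}\|\bu_s\|_\infty .
\end{equation*}
The sum tends to zero. Hence $\bz_t$ is bounded, and $\ell=\limsup_t\|\bz_t\|_\infty$ satisfies $\ell\leq\lambda\ell$. So $\ell=0$, that is, $\bm{\varepsilon}_{i,t}\to\mathbf{0}$.

\textbf{Step 3: The gap between the means vanishes.} The variances are nonincreasing, so $\Delta\br_{i,t}^{[2]}\geq0$. By \eqref{eq:cons}, the states $\bxi_{i,t}^{[2]}$ then never fall below their common initial value $1/(\sigma_f^2+\sigma_n^2)$. Also $|\tilde\mu_t|\leq\bar\mu$, since $\tilde\mu_t$ is a convex combination of the local means. Now \eqref{eq:means} gives
\begin{equation*}
\mu_{i,t}^{[D]}-\tilde\mu_t=\frac{\bm{\varepsilon}_{i,t}^{[1]}-\tilde\mu_t\,\bm{\varepsilon}_{i,t}^{[2]}}{\bxi_{i,t+1}^{[2]}}\longrightarrow0,
\end{equation*}
which is \eqref{eq:zero}. \hfill$\blacksquare$

\end{document}
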